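# THE EXACT SCOPE OF STRONG CONSISTENCY AND EXPONENTIAL BOUNDS IN NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_n$ be the conditional error probability of the 1-NN (nearest neighbor) rule, $\hat R_n$ its deleted estimate, and $R$ the Cover–Hart value. The feature distribution is non-atomic and ties are broken by indices. Bai proved that in $R^d$ the probability $P(|\hat R_n-R|\ge\varepsilon)$ decays exponentially. We determine all complete separable metric spaces in which this holds for every such distribution, and all in which $\hat R_n\to R$ a.s. for every such distribution. Exactly three cases occur, for $\hat R_n$ and $L_n$ alike. Either the exponential bound always holds, or a.s. convergence always holds but the deviation probabilities can decay arbitrarily slowly, or there are distributions with $R=0$ whose error stays near 1. The second case occurs in $R^d$ for distances arbitrarily close to the Euclidean one.

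## § 1. Introduction

Let $(\Omega,\rho)$ be a complete separable metric space, and let $(X,\theta)$, $Z_j=(X_j,\theta_j)$, $j\ge1$, be iid. with values in $\Omega\times\{1,\dots,s\}$, $s\ge2$. Call their distribution *admissible* if the law $Q$ of $X$ has no atoms. Such a $Q$ is carried by the perfect kernel of $\Omega$, so nothing is lost by assuming that $\Omega$ is nonempty and has no isolated points.

Let $\tau_n(x)$ be the least $v\le n$ minimizing $\rho(x,X_v)$. Let $g(j)$ be the least $v\le n$, $v\ne j$, minimizing $\rho(X_j,X_v)$. With $\eta_i(x)=P(\theta=i\mid X=x)$, put

$$L_n=P(\theta\ne\theta_{\tau_n(X)}\mid Z_1,\dots,Z_n),\qquad \hat R_n=\frac1n\sum_{j=1}^nI(\theta_j\ne\theta_{g(j)}),\qquad R=1-\sum_{i=1}^sE\eta_i^2(X).$$

Wagner [16] asked whether $\hat R_n\to R$ a.s. For $R^d$ with the Euclidean or maximum distance, Bai [2] answered this with an exponential bound valid for all admissible distributions. Related bounds for $L_n$ go back to Fritz [9]; see also [7]. The geometric basis of Bai's proof is that an observation is the nearest neighbor of boundedly many others, even when distances tie.

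In general metric spaces, the convergence of the expected error is now understood. Cérou and Guyader [3] linked it to the differentiation of measures. Pestov [14] showed that universal weak consistency of the $k_n$-NN rule, and the Cover–Hart inequality for the 1-NN rule, each characterize the σ-finite dimensional spaces of Preiss [15].

Less is known about strong convergence, since in these spaces ties can destroy the bound on the number of neighbors [5]. For $k_n\to\infty$, Kumari and Pestov [12] proved strong consistency when ties have probability zero, and in ultrametric spaces under a different tie-breaking rule. The recent density criteria of [10] also exclude ties. We allow arbitrary ties, and ask where Bai's two conclusions remain true.

Two geometric notions decide the matter.

Distinct points $z,x_1,\dots,x_N$ form a *star* with *centre* $z$ and *arms* $x_i$ if $\rho(x_i,z)\le\rho(x_i,x_j)$ for all $i\ne j$. The star is *strict* if all these inequalities are strict. A set $A$ is *$m$-thin* if no strict star, with centre anywhere in $\Omega$, has more than $m$ arms in $A$. It is *thin* if this holds for some $m\ge1$. Subsets, closures and finite unions of thin sets are thin. The space is *σ-finite dimensional* if it is a countable union of thin sets. This is Preiss's notion, in the form given in [14, § 3]. The scale parameter used there is removed by cutting each set into countably many pieces of small diameter.

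Distinct points $x_1,\dots,x_N$ form a *comb* if there are $r_1\ge\dots\ge r_{N-1}$ with

$$\rho(x_i,x_j)=r_i\qquad(i<j).$$

A *comb system* is a nonempty family $\mathcal K$ of nonempty compact sets with the following property. For every $N$, each member of $\mathcal K$ contains disjoint members $K_1,\dots,K_N$ of diameter at most $1/N$ such that every element of $K_1\times\dots\times K_N$ is a comb.

**Theorem 1.** *Let $\Omega$ be a nonempty complete separable metric space without isolated points, and let $T_n$ denote either $\hat R_n$ or $L_n$.*

**(I)** *Suppose $\Omega$ is σ-finite dimensional and has no comb system. Then for every admissible distribution and every $\varepsilon>0$ there are $a>0$ and $C<\infty$ such that, for all $n\ge2$,*

$$P(|T_n-R|\ge\varepsilon)\le Ce^{-an}.\tag{1}$$

**(II)** *Suppose $\Omega$ is σ-finite dimensional and has a comb system. Then $T_n\to R$ a.s. for every admissible distribution. But for every sequence $\beta_n\to0$ there is an admissible distribution, with $\theta$ independent of $X$, such that*

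$$P(T_n-R\ge1/5)\ge\beta_n\quad\text{for all large }n.\tag{2}$$

**(III)** *Suppose $\Omega$ is not σ-finite dimensional. Then for every $\varepsilon\in(0,1)$ there is an admissible distribution with $R=0$ and $P(T_n\ge1-\varepsilon)\to1$.*

The three hypotheses are exhaustive and the three conclusions exclude one another. Thus Bai's bound holds exactly in class (I), and strong consistency holds exactly in classes (I) and (II). No space has an intermediate rate: if one sequence tending to zero bounds all the deviation probabilities up to constant factors, then (1) holds.

**Corollary 1.** (a) *For every $d\ge1$ and $\varepsilon>0$ there is a metric $\rho$ on $R^d$, invariant under Euclidean motions and satisfying $|x-y|\le\rho(x,y)\le(1+\varepsilon)|x-y|$, which is of class* (II).

(b) *Every nonempty complete separable ultrametric space without isolated points is of class* (II).

(c) *A nonzero separable Banach space is of class* (I) *if its dimension is finite, and of class* (III) *otherwise.*

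The main new points are the a.s. convergence under arbitrary ties and the exact division between (I) and (II). Part (III) refines Pestov's construction [14], which extends one of Preiss. That construction uses atoms and a subsequence of sample sizes. Ours has no atoms and keeps the error near 1 along the whole sequence. Only the rule with one neighbor is treated.

## § 2. Some Lemmas

Throughout this section the distribution is admissible. The letter $C$ denotes constants that may depend on $m$, but not on $n$ or on the running indices. Write

$$u(x,z)=Q\{y:\rho(x,y)<\rho(x,z)\},\qquad \bar u(x,z)=Q\{y:\rho(x,y)\le\rho(x,z)\}.$$

For a Borel set $A$ write

$$L_n^A=\int_A e_n(x)\,Q(dx),\qquad \hat R_n^A=\frac1n\sum_{j=1}^nI(X_j\in A,\ \theta_j\ne\theta_{g(j)}),$$

where $e_n(x)=1-\eta_{\theta_{\tau_n(x)}}(x)$. We shall use the following consequence of the quantile transform. If a real random variable $\xi$ has distribution function $F$, then

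$$P(F(\xi-)\le t)\ge t,\qquad0\le t\le1.\tag{3}$$

**Lemma 1.** *Let $U$ be a bounded measurable function of $Z_1,\dots,Z_n$. Let $\Delta_tU$ be its change when $Z_t$ is replaced by an independent copy. Then for $0\le h<n$,*

$$\|U-E(U\mid Z_1,\dots,Z_h)\|_4^2\le C\sum_{t=h+1}^n\|\Delta_tU\|_4^2.\tag{4}$$

*If $|\Delta_tU|\le c/n$ a.s. for all $t$, then $P(|U-EU|\ge\delta)\le2\exp(-n\delta^2/2c^2)$.*

*Proof.* The martingale differences of $U$ are $E(\Delta_tU\mid Z_1,\dots,Z_t)$, up to sign. Apply the inequalities of Burkholder and Minkowski for the first assertion, and that of Azuma for the second. ∎

The next lemma is a version of the reverse-ball estimate of Devroye and Györfi [6]; compare [12].

**Lemma 2.** *Fix $z\in\Omega$, a Borel set $B$ and $m\ge1$.*

(i) *If the tuples in $B^{m+1}$ forming a strict star about $z$ are $Q^{m+1}$-null, then $Q\{x\in B:\bar u(x,z)\le t\}\le mt$ for all $t\ge0$.*

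(ii) *If the tuples forming a star about $z$ are null, then the same holds with $u$ in place of $\bar u$.*

*Proof.* Let $D_1$ be the set in (i), and suppose $Q(D_1)>m(t+\delta)$ for some $\delta>0$. Given $D_i$ of positive measure, choose $x_i\in D_i$ with

$$Q\{y\in D_i:\rho(y,z)>\rho(x_i,z)\}\le\delta.$$

By (3), applied to $-\rho(\cdot,z)$ on $D_i$, the possible choices have positive measure. Put

$$D_{i+1}=\{y\in D_i:\rho(y,z)\le\rho(x_i,z)<\rho(x_i,y)\}.$$

Then $Q(D_{i+1})\ge Q(D_i)-\delta-t$, so $m+1$ points can be chosen. By Fubini's theorem the resulting tuples have positive measure. Almost all of them form strict stars about $z$, a contradiction. For (ii), replace $<$ by $\le$ in the definition of $D_{i+1}$. ∎

With ties, one observation may be the nearest neighbor of very many others. We show that its influence is nevertheless controlled by its index.

**Lemma 3.** *Let $A$ be closed and $m$-thin. For $t\le N$ and $t\le n$ put*

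$$W_{t,N}=\{x\in A:\rho(x,X_t)<\rho(x,X_i)\text{ for all }i\le N,\ i\ne t\},\qquad d_t=\#\{j\le n:X_j\in A,\ g(j)=t\}.$$

*Then $\|Q(W_{t,N})\|_4\le4m/N$ and $\|d_t\|_4\le Cn/t$.*

*Proof.* Given $X_t=z$, Minkowski's integral inequality and Lemma 2(i) bound the conditional $L^4$ norm of $Q(W_{t,N})$ by

$$\int_A(1-\bar u(x,z))^{(N-1)/4}Q(dx)\le m\int_0^1(1-y)^{(N-1)/4}dy=\frac{4m}{N+3}.$$

Now consider the indices $j$ counted by $d_t$. Those with $j<t$ give the arms of a strict star about $X_t$, because $t$ loses every tie with a smaller index. There are at most $m$ of them. Those with $j>t$ satisfy $X_j\in W_{t,t}$. Given $X_1,\dots,X_t$, their number is therefore at most a binomial variable with $L^4$ norm at most $C(1+nQ(W_{t,t}))$. The first assertion finishes the proof. ∎

**Lemma 4.** *If $A$ is closed and thin, then a.s.*

$$L_n^A-EL_n^A\to0\qquad\text{and}\qquad\hat R_n^A-L_{n-1}^A\to0.$$

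*Proof.* We split the error according to the index of the nearest neighbor:

$$L_n^A=\sum_{l\ge0}G_l(n),\qquad G_l(n)=\int_Ae_n(x)\,I(2^l\le\tau_n(x)<2^{l+1})\,Q(dx).$$

Replacing $Z_t$ can alter the integrand at $x$ only if $\tau_n(x)=t$ in one of the two samples. In that sample $x\in W_{t,t}$. By Lemma 3,

$$\|\Delta_tG_l(n)\|_4\le8m/t,\qquad\|\Delta_tL_n^A\|_4\le8m/t.\tag{5}$$

For $t\le N:=2^l-1$ there is a better bound. If the integrand of $G_l(n)$ changes, then $\tau_n(x)=t$ in one sample and $\tau_n(x)=v>N$ in the other. In the former sample,

$$\rho(x,X_t)\le\rho(x,X_v)<\rho(x,X_i)\qquad(i\le N,\ i\ne t),$$

so $x\in W_{t,N}$. Hence $\|\Delta_tG_l(n)\|_4\le8m/N$. Together with (4) and (5), this gives

$$\|G_l(n)-EG_l(n)\|_4\le C2^{-l/2}\quad\text{for all }n.\tag{6}$$

Almost surely the sample is dense in the support of $Q$. Then $\tau_n(x)\to\infty$ for every $x$ in the support other than the sample points, which are $Q$-null. So for fixed $l$, $G_l(n)\to0$ a.s. and in mean. Put $G_l(\infty)=0$.

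We now make (6) uniform in $n$. The sequence $G_l(n)$ vanishes for $n<2^l$. It is nonincreasing for $n\ge2^{l+1}$, since a new observation can then only remove points from the domain of integration.

Divide $\{2^{l+1},2^{l+1}+1,\dots,\infty\}$ into intervals according to the value of $\lfloor2^lEG_l(n)\rfloor$. There are at most $2^l+1$ intervals, each having a first and a last element. By monotonicity, $|G_l(n)-EG_l(n)|$ within an interval exceeds the larger of its two endpoint values by at most $2^{-l}$. The endpoints, together with the $n\in[2^l,2^{l+1})$, number at most $5\cdot2^l$. So (6) yields

$$E\sup_n|G_l(n)-EG_l(n)|\le2^{-l}+(5\cdot2^l)^{1/4}C2^{-l/2}\le C2^{-l/4}.$$

These suprema are therefore a.s. summable in $l$. Dominated convergence for series proves the first assertion.

For the second, Lemma 3 gives $\|\Delta_t\hat R_n^A\|_4\le(1+2\|d_t\|_4)/n\le C/t$. Let $h=\lfloor n^{2/3}\rfloor$. Deleting $Z_j$ with $j>h$ leaves $Z_1,\dots,Z_h$ in place and preserves the order of the others. So, given $Z_1,\dots,Z_h$, the $j$-th indicator in $\hat R_n^A$ has the same conditional mean as $L_{n-1}^A$. Applying (4) to both variables and using (5), we get

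$$\|\hat R_n^A-L_{n-1}^A\|_4\le Ch^{-1/2}+h/n\le Cn^{-1/3}.$$

The fourth powers are summable, which proves the lemma. ∎

The following fact is essentially known (compare [3], [4]). We use the differentiation theorem of Preiss [15], proved in detail in [1]: *in a complete separable σ-finite dimensional space, the $Q$-averages of an integrable function $f$ over balls centred at $x$ tend to $f(x)$ as the radius tends to zero, for $Q$-a.e. $x$.* The versions for open and closed balls are equivalent by monotone limits.

**Lemma 5.** *If $\Omega$ is σ-finite dimensional, then $E\hat R_{n+1}=EL_n\to R$.*

*Proof.* The equality is immediate. Fix $x$ in the support of $Q$ at which the differentiation theorem holds for all $\eta_i$. The $Q$-density of $X_{\tau_n(x)}$ is

$$f_n(z)=\sum_{v=1}^n(1-\bar u(x,z))^{v-1}(1-u(x,z))^{n-v},$$

a nonincreasing function of $\rho(x,z)$. Hence the law of $X_{\tau_n(x)}$ is a mixture of the normalized restrictions of $Q$ to the balls $\{f_n>y\}$, with weights $Q(f_n>y)\,dy$.

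Outside the open ball $B(x,r)$ we have $f_n\le\kappa_n:=n(1-Q(B(x,r)))^{n-1}$. So the balls not contained in $B(x,r)$ have total weight at most $\kappa_n$, which tends to zero. Thus $E\eta_i(X_{\tau_n(x)})\to\eta_i(x)$. Multiply by $\eta_i(x)$, sum over $i$ and integrate. ∎

Call a Borel set $B$ *tame* if, for some $m$, the stars $(z;x_1,\dots,x_{m+1})\in\Omega\times B^{m+1}$ are $Q^{m+2}$-null. On such a set the conclusion of Bai's Lemma 1 holds. We now show that, in a σ-finite dimensional space, only a comb system can prevent tame sets from exhausting $Q$. The passage from positive measure to products of Cantor sets follows the idea of Eggleston [8] and Mycielski [13].

**Lemma 6.** *If $\Omega$ is σ-finite dimensional and has no comb system, then there are tame sets of measure arbitrarily close to 1.*

*Proof.* Suppose not. Finite unions of tame sets are tame, by the pigeonhole principle. Take an increasing sequence of tame sets whose measures approach the supremum. The complement of their union has positive measure and has no tame subset of positive measure. Intersecting it with a suitable closed thin set, we get an $m$-thin Borel set $Y$ with the same two properties.

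(i) *For every Borel $B\subset Y$ with $Q(B)>0$ and every $N$, the combs in $B^N$ have positive $Q^N$-measure.*

Consider a star with centre $z$ and arms in $B$, numbered so that $r_i=\rho(x_i,z)$ is nonincreasing. For $i<j$ we have $\rho(x_i,x_j)\ge r_i$. Colour the pair red if equality holds and blue otherwise. A blue clique gives a strict star, so it has at most $m$ elements. A red clique is a comb.

By Ramsey's theorem there is $N'$ such that every star with $N'$ arms in $B$ has $N$ arms forming a comb. Since $B$ is not tame, these stars have positive measure. There are finitely many ways to select and order $N$ arms, so (i) follows.

(ii) Let $S$ be finite, $w\in S$, and let $D\subset Y^S$ be Borel of positive product measure. Replace the coordinate $w$ by $N$ coordinates and form

$$D'=\{(y,x_1,\dots,x_N):(x_1,\dots,x_N)\text{ is a comb and }(y,x_i)\in D\text{ for all }i\},$$

where $y\in Y^{S\setminus\{w\}}$. By (i), applied to the sections of $D$, and Fubini's theorem, $D'$ has positive measure.

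(iii) Let $S_l$ be the set of words $(w_1,\dots,w_l)$ with $1\le w_i\le i+1$. Starting from a compact $D_0\subset Y$ of positive measure, we construct compact sets $D_l\subset Y^{S_l}$ of positive measure such that, for $l\ge1$:

- (a) for $x\in D_l$ and $w\in S_{l-1}$, the points $x_{w1},\dots,x_{w(l+1)}$ form a comb;
- (b) for $x\in D_l$, choosing one child of each $w\in S_{l-1}$ in any way gives an element of $D_{l-1}$;
- (c) the coordinate projections of $D_l$ are disjoint and have diameter at most $1/l$.

Applying (ii) to each coordinate of $D_{l-1}$ in turn gives a set of positive measure satisfying (a) and (b). Almost all its elements have distinct coordinates. By separability, it meets some product of small disjoint balls in positive measure. Let $D_l$ be a compact subset of this intersection with positive measure.

By (b) and (c), the projections along an infinite word $\omega$ decrease to a point $x_\omega$, and $\omega\mapsto x_\omega$ is continuous and injective. Let $K_w$ be the compact set of all $x_\omega$ with $\omega$ extending $w$.

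We claim that $\prod_{w\in S_l}K_w\subset D_l$. Choose an infinite extension of each $w\in S_l$. For $l'>l$, take any element of $D_{l'}$ and retain the coordinates lying along these extensions. Repeated use of (b) shows that the result is in $D_l$. Letting $l'\to\infty$ proves the claim, since $D_l$ is closed.

By the claim and (a), every choice of one point from each child of $K_w$ is a comb. Initial segments of combs are combs, and the number of children grows with the depth while the diameters shrink. So $\{K_w\}$ is a comb system, contrary to the hypothesis. ∎

## § 3. Proof of the Main Results

**Almost sure convergence.** Let $\Omega$ be σ-finite dimensional. There are closed thin sets $A$ with $Q(A^c)$ arbitrarily small, and

$$0\le L_n-L_n^A\le Q(A^c),\qquad0\le\hat R_n-\hat R_n^A\le\frac1n\sum_{j=1}^nI(X_j\notin A).$$

Lemmas 4 and 5 and the strong law of large numbers give $\limsup|T_n-R|\le Q(A^c)$ a.s. Hence $T_n\to R$ a.s.

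**Proof of (I).** Put $\delta=\varepsilon/5$. By Lemma 6, take a tame set $B$, with constant $m$, such that $Q(B^c)\le\delta$. For large $n$ we shall find $U_n,V_n$ and a constant $c$ such that

$$U_n\le T_n\le U_n+V_n,\qquad EV_n\le2\delta,\qquad|\Delta_tU_n|,\ |\Delta_tV_n|\le c/n\ \text{ a.s.}\tag{7}$$

For $T_n=\hat R_n$, take $U_n=\hat R_n^B$ and $V_n=n^{-1}\sum_jI(X_j\notin B)$. Almost surely each index equals $g(j)$ for at most $m$ indices $j$ with $X_j\in B$. So (7) holds with $c=2m+1$.

For $T_n=L_n$, choose $\lambda>0$ with $e^{-\lambda}\le\delta$. For $n\ge\lambda$ put

$$B_n=\{x\in B:u(x,X_{\tau_n(x)})\le\lambda/n\},\qquad U_n=\int_{B_n}e_n\,dQ,\qquad V_n=Q(B_n^c).$$

By (3), $EV_n\le\delta+(1-\lambda/n)^n\le2\delta$. When $Z_t$ is replaced, the integrands defining $U_n$ and $V_n$ change only at points $x\in B$ where $u(x,X_t)\le\lambda/n$ for the old or the new $X_t$. By Fubini's theorem, Lemma 2(ii) applies to $B$ for $Q$-a.e. centre. So (7) holds with $c=2m\lambda$.

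By Lemma 1, outside an event of exponentially small probability we have $|U_n-EU_n|\le\delta$ and $V_n\le3\delta$. These imply $|T_n-ET_n|\le4\delta$. By Lemma 5, $|ET_n-R|<\delta$ for large $n$. Enlarging $C$ to cover the remaining $n$ proves (1).

**Proof of (II).** It remains to prove (2). Let $\mathcal K$ be a comb system. Take $\theta$ independent of $X$, with $P(\theta=1)=0.1$ and $P(\theta=2)=0.9$. Then $R=0.18$.

We first describe how to split a member of $\mathcal K$. Inside it take $K_1,\dots,K_{N+2}$ as in the definition. Call $K_1,\dots,K_N$ the *teeth* and $H=K_{N+2}$ the *hub*, and discard $K_{N+1}$. If $x,y$ lie in different teeth and $z,z'\in H$, then

$$\rho(x,z)=\rho(x,z')\le\rho(x,y).\tag{8}$$

Indeed, both distances on the left equal the distance from $x$ to any fixed point of $K_{N+1}$. The inequality follows from the monotonicity of the $r_i$.

Begin with two disjoint members of $\mathcal K$, each of mass $1/2$, called the even and the odd half. They are the initial cells. Step $l=1,2,\dots$ acts on the current cells in the half with the parity of $l$. Let their masses be $q_1,\dots,q_{M_l}$, and put $p_l=\prod_v(q_v/100)$. We use a strictly increasing sequence of integers $n_l$ with

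$$n_l\ge2500M_l,\qquad\beta_n\le p_l/2\ \text{ for all }n\ge n_l.$$

Step $l$ does not touch the other half. Thus $M_{l+1}$ and $p_{l+1}$ are known, and $n_{l+1}$ can be chosen, before step $l$ is performed.

In step $l$, first shrink each of the $M_l$ cells to a member of $\mathcal K$ whose diameter is less than the least distance between current cells. Then split it with $N=20n_{l+1}^2$. Give the hub one tenth of the mass of the cell, and divide the rest equally among the teeth. The hubs and teeth become current cells. Diameters and masses tend to zero, so the construction defines a non-atomic Borel probability $Q$.

Let $n_l\le n\le n_{l+1}$. Let $\mathcal E$ be the event that, for each $v\le M_l$, $X_v$ lies in the $v$-th hub of step $l$ and $\theta_v=1$. Then $P(\mathcal E)=p_l$.

Suppose $\mathcal E$ occurs, and $x$ lies in a tooth of step $l$ containing no other observation. Observations from outside the parent cell are farther from $x$ than its hub. By (8) and the tie-breaking rule, the nearest neighbor of $x$ is one of $X_1,\dots,X_{M_l}$. So $x$ is classified as 1.

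The teeth have total mass $0.45$, and each has mass at most $1/N$. Therefore on $\mathcal E$,

$$L_n\ge0.9\,(0.45-n/N)\ge0.38.$$

Given $\mathcal E$, the probability that two observations share a tooth is at most $n^2/2N\le1/40$. The number of observations lying in teeth and labelled 2 is binomial with parameters $n-M_l$ and $0.405$, and its mean is at least $0.4n$. By Chebyshev's inequality it is below $0.38n$ with probability at most $625/n\le1/4$. Hence $P(\hat R_n\ge0.38\mid\mathcal E)\ge1/2$.

In both cases $P(T_n\ge R+1/5)\ge p_l/2\ge\beta_n$. This proves (2) for all $n\ge n_1$.

**Proof of (III).** Let $O$ be the union of all open sets that are countable unions of thin sets. By the Lindelöf property $O$ is itself such a set, so $Y=\Omega\setminus O$ is nonempty. If an open set meets $Y$, its intersection with $Y$ is not thin, for otherwise the open set would lie in $O$.

Let $K$ be a closed ball with centre $y\in Y$ and radius $r>0$, and let $N\ge2$. There is a strict star with $N$ arms in $Y\cap B(y,r/16)$, and its centre lies in $B(y,r/4)$. Around the centre and the arms choose disjoint closed balls $H_K,K_1,\dots,K_N\subset B(y,r/4)$ of positive radii at most $r/2$. If the radii are small enough, then:

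(∗) every $x\in K_i$ is strictly closer to each point of $H_K$ than to any point of $\bigcup_{j\ne i}K_j$ or of $\Omega\setminus K$.

Start from one such ball, the cell of level 0, and repeat the construction inside each $K_i$. Give each cell of level $l-1$ children in $2^l$ groups, the $i$-th group having $32^{li}$ members. Each group receives the fraction $2^{-l}$ of the parent's mass, shared equally by its members. This defines a non-atomic probability $\mu$ on the set $F$ of points that lie in cells of every level.

For $x\in F$ let $q_l(x)$ be the $\mu$-mass of its cell of level $l$. Children of one parent in different groups have masses differing by a factor of at least $32^l$. Hence

$$\mu\{x:4^{-l}\le nq_l(x)\le4^l\}\le2^{-l}\quad\text{for all }n\text{ and }l.$$

For fixed $l$ this set is empty when $n$ is large. So the union $F_n$ of these sets over $l\ge0$ satisfies $\mu(F_n)\to0$.

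Since $\Omega$ is complete and has no isolated points, each $H_K$ carries a non-atomic probability $\nu_K$. Put $\delta=\varepsilon/2$ and

$$Q=(1-\delta)\mu+\delta\sum_{l\ge0}2^{-l-1}\sum_{K\text{ of level }l}\mu(K)\,\nu_K.$$

Let $\theta=1$ if $X\in F$ and $\theta=2$ otherwise. Then $R=0$. The sets $H_K$ are disjoint from $F$, and $Q(K)\le\mu(K)$ for every cell $K$.

For $x\in F$ let $l=l(n,x)$ be the last level with $nq_l(x)\ge1$. It tends to infinity with $n$. If $x\notin F_n$, then $nq_l(x)>4^l$ and $nq_{l+1}(x)<4^{-l-1}$.

Let $K\supset K'$ be the cells of $x$ at levels $l$ and $l+1$. By (∗), $x$ is classified as 2 whenever $H_K$ contains an observation and $K'$ does not. Thus for $x\in F\setminus F_n$,

$$P(\theta_{\tau_n(x)}=1)\le\exp(-\delta2^{l-1})+4^{-l-1}.$$

By bounded convergence, $P(\theta=1,\ \theta_{\tau_n(X)}=1)\to0$. Markov's inequality and the law of large numbers now give $L_n\ge1-\delta-o_P(1)$ and $\hat R_n\ge1-\delta-o_P(1)$. This completes the proof of Theorem 1. ∎

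The following three examples prove Corollary 1.

**Example 1 (normed spaces).** Let $x,y$ be arms of a star about 0, with $\|y\|\le\|x\|$. Then

$$\|x\|\le\|x-y\|\le\|x\|-\|y\|+\|y\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|.$$

So the directions of the arms are 1-separated, and in dimension $d$ a star has at most $3^d$ arms. A comb is a star about its last point, so combs have bounded length. A finite-dimensional normed space is therefore of class (I), which recovers Bai's theorem for one neighbor.

An infinite-dimensional Banach space contains infinitely many unit vectors at mutual distances greater than 1, by Kottman's theorem [11]. Hence no ball is thin. By Baire's theorem the space is not σ-finite dimensional. This proves (c).

**Example 2 (ultrametric spaces).** The inequality $\rho(x,y)\le\max\{\rho(x,z),\rho(y,z)\}$ shows that $\Omega$ is 1-thin. Take a Cantor set in $\Omega$, and let $\mathcal K$ consist of its nonempty relatively clopen subsets. In $K\in\mathcal K$ choose $z,x_1,\dots,x_N$ with $r_i=\rho(x_i,z)$ positive and strictly decreasing. Then $\rho(x_i,x_j)=r_i$ for $i<j$. These distances do not change when each point moves by less than $r_N$. Thus $\mathcal K$ is a comb system, which proves (b).

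**Example 3 (almost Euclidean distances).** Take $1=\lambda_0<\lambda_1<\dots<1+\varepsilon$, and define

$$\varphi(t)=\max\Big\{t,\ \sup_{i\ge1}\min(\lambda_it,2^{-i})\Big\},\qquad\rho(x,y)=\varphi(|x-y|).$$

As a finite supremum of metrics, $\rho$ is a metric, and $t\le\varphi(t)\le(1+\varepsilon)t$. Since $\varphi$ is nondecreasing, a strict star for $\rho$ is a strict Euclidean star. So $R^d$ is thin.

On the open interval $J_i=(2^{-i}/\lambda_i,\ 2^{-i}/\lambda_{i-1})$ we have $\varphi=2^{-i}$. In the interior of a Euclidean ball with centre $z$, choose successively points $x_1,\dots,x_N$ with $|x_a-z|\in J_{i_a}$, where $i_1<\dots<i_N$. Take each new point so near $z$ that $|x_a-x_b|\in J_{i_a}$ for all $a<b$. These conditions are open, and they make the points a comb. Thus the closed Euclidean balls of positive radius form a comb system, which proves (a).

**Remark.** Bai's Example 1 shows that an atom lets one early label decide a fixed fraction of all later classifications. The proof of (II) shows that ties can imitate this for arbitrarily long periods without any atom. Lemma 4 shows that, in a σ-finite dimensional space, the effect still dies out almost surely.
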